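# A Short Proof That Range Estimation Is NP-Hard for $\varepsilon^2$ Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that we want to estimate the range of a polynomial on a box whose sides have length at most $\varepsilon$, where $\varepsilon$ lies below a feasibly computable threshold that depends on the number of variables. V. Kreinovich proved that, for small $c>0$, reaching accuracy $c\cdot\varepsilon^2$ is NP-hard even for quadratic polynomials with bounded second-order coefficients. We give a short proof directly from 3-CNF satisfiability. It uses a sum of non-negative terms: for a satisfiable formula they can all be made zero, and for an unsatisfiable one, some term is always at least $(\varepsilon/4)^2$. The result extends at once to every $c>0$. For completeness, we also prove Kreinovich's companion result: when the degree and the non-linearity degree are bounded, asymptotic accuracy $c\cdot\varepsilon^{2-\delta}$ is feasible for all $c,\delta>0$.

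## 1 Formulation of the Problem

When each argument of a function is known only to lie in an interval, we would like to know which values the function can take. For polynomials, this question has the following precise form.

**Definition 1.** *A case of the range estimation problem is the following task.*

*GIVEN: a polynomial $f(x_1,\ldots,x_n)$ with rational coefficients, and a box $[\underline{x}_1,\overline{x}_1]\times\ldots\times[\underline{x}_n,\overline{x}_n]$ with rational endpoints.*

*COMPUTE: rational estimates for the minimum $\underline{y}$ and the maximum $\overline{y}$ of $f$ on this box.*

*The estimates have accuracy $\alpha$ if both errors are at most $\alpha$.*

For every fixed $\alpha>0$, reaching accuracy $\alpha$ is NP-hard. This is due to A. A. Gaganov [5] for general polynomials and to S. A. Vavasis [9] for quadratic ones; see also [8]. On narrow boxes, however, linearization works well, and A. Neumaier asked which accuracies can be reached by *feasible* (polynomial-time) algorithms as the width $\varepsilon$ of the box tends to 0. Kreinovich [7] showed that the dividing line is at the order $\varepsilon^2$, in the sense of Theorems 1 and 2 below.

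Most of the work in [7] goes into the hardness result. A formula with $v$ variables and $k$ clauses is encoded by a polynomial in $v+3k+2vk$ variables. Penalties push the variables towards 0 or 1, slack variables turn the clauses into equations, and chains of copies keep the coefficients bounded. The analysis then chooses the slack values case by case and propagates rounded values along the chains.

Other proofs can be assembled from known links between quadratic optimization and graphs. One can use maximum cuts (see, e.g., the introduction to [4]). One can also combine R. M. Karp's reduction from satisfiability to cliques [6] with the formula of J. Abello et al. [1], which expresses the independence number as the maximum of a quadratic polynomial on a cube. For binary variables, this combination appears in the work of V. Choi [2]. Both routes have two stages: proving that a graph problem is hard, and proving that a continuous optimum equals a discrete one.

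In this paper, we give a proof that needs neither these two stages nor the three devices of [7]. It uses at most $3k$ variables, and it bounds the polynomial at an arbitrary point of the box by looking at a single term. The only complexity result that we use is the NP-hardness of 3-CNF satisfiability.

Several ideas are borrowed. Choosing one occurrence of a literal in each clause, with no two choices contradicting each other, comes from Karp's reduction [6]. Using a sum of non-negative penalties, scaled to a narrow box, comes from [7]. The feasibility result is obtained by the same linearization as in [7].

## 2 Definitions and the Main Result

We use the notions introduced in [7]. A polynomial is given as a list of monomials, with like terms collected and with powers written out as products.

**Definition 2.** *For a case of the range estimation problem, let $B$ be the largest of the numbers $|\underline{x}_i|$ and $|\overline{x}_i|$. Then:*

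- *the degree of the case is the degree of $f$;*
- *its width is $\varepsilon=\max_i(\overline{x}_i-\underline{x}_i)$;*
- *its non-linearity degree is the largest value of $|b|\cdot B^{r-2}$ over all monomials $b\cdot x_{i_1}\cdots x_{i_r}$ of $f$ with $r\ge 2$ (and 0 if there are none).*

For a quadratic polynomial, the non-linearity degree is thus the largest absolute value of a second-order coefficient.

**Definition 3.** *Let $\mathcal{K}(d,D)$ be the class of cases with degree $\le d$ and non-linearity degree $\le D$. An algorithm has asymptotic accuracy $A(\varepsilon)$ on $\mathcal{K}(d,D)$ if there are rational numbers $\varepsilon_0(n)>0$ such that:*

- *its estimates have accuracy $A(\varepsilon)$ for each case in $\mathcal{K}(d,D)$ with $n$ variables and width $\varepsilon\le\varepsilon_0(n)$; and*
- *$\varepsilon_0(n)$ can be computed in time polynomial in $n$.*

Linearization gives an error of order $\varepsilon^2$, with a factor that grows with $n$.

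**Proposition 1.** *There is a feasible algorithm whose estimates, for every case in $\mathcal{K}(d,D)$ with $n$ variables and width $\varepsilon$, have accuracy $(n+1)^d\cdot d^2\cdot D\cdot\varepsilon^2$.*

The main result of [7] says that replacing this factor by a sufficiently small constant $c\le c(D)$ makes the problem NP-hard. We prove it with $c(D)=D/100$.

**Theorem 1.** (Kreinovich 2002) *If $D>0$ is rational and $0<c\le D/100$, then reaching asymptotic accuracy $c\cdot\varepsilon^2$ on $\mathcal{K}(2,D)$ is NP-hard.*

The particular value of $c(D)$ does not matter:

**Corollary.** *For every rational $D>0$, the conclusion of Theorem 1 holds for all $c>0$.*

On the other hand, any decrease in the exponent removes the difficulty.

**Theorem 2.** (Kreinovich 2002) *Fix a degree $d$ and positive numbers $D$, $c$, and $\delta$. Then some feasible algorithm has asymptotic accuracy $c\cdot\varepsilon^{2-\delta}$ on $\mathcal{K}(d,D)$.*

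The proofs follow in the order of the statements. The proof of Theorem 1 does not depend on the others.

## 3 Proofs

**Proof of Proposition 1.** Let $a$ be the midpoint of the box, and let $L(x)=f(a)+\nabla f(a)\cdot(x-a)$. The algorithm returns the minimum and the maximum of $L$ on the box,

$$f(a)\mp\frac12\sum_{i=1}^n\left|\frac{\partial f}{\partial x_i}(a)\right|\cdot(\overline{x}_i-\underline{x}_i),$$

which takes polynomial time. Each error is at most the maximum of $|f-L|$ on the box.

For $x$ in the box, put $h=x-a$ and $\varphi(t)=f(a+th)$. By Taylor's formula, $f(x)-L(x)=\varphi''(\tau)/2$ for some $\tau\in[0,1]$. A monomial $b\cdot x_{i_1}\cdots x_{i_r}$ contributes $r(r-1)\le d^2$ terms to $\varphi''(\tau)$. Each term is a product of $b$, two coordinates of $h$, and $r-2$ coordinates of the point $a+\tau h$ of the box. Its absolute value is therefore at most $|b|\cdot B^{r-2}\cdot\varepsilon^2\le D\cdot\varepsilon^2$.

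Apart from its coefficient, each monomial is a product of $d$ factors from $\{1,x_1,\ldots,x_n\}$, so there are at most $(n+1)^d$ monomials. Hence $|f-L|\le(n+1)^d\cdot d^2\cdot D\cdot\varepsilon^2$. ∎

**Proof of Theorem 1.** A 3-CNF formula $F$ is a conjunction of $k$ clauses, each a disjunction of at most three literals (Boolean variables or their negations). Deciding whether such a formula is satisfiable is NP-hard [3, 6]. We decide it in polynomial time with one call to any algorithm that has asymptotic accuracy $c\cdot\varepsilon^2$ on $\mathcal{K}(2,D)$.

Number the *occurrences* of literals in $F$ from 1 to $n$, and let $I_p$ be the set of occurrences in the $p$-th clause. Call a pair $\{i,j\}$ *opposite* if one of its literals is the negation of the other. Take $\varepsilon=\varepsilon_0(n)$, and on the box $[0,\varepsilon]^n$ consider

$$g(x)=\sum_{p=1}^{k}\Bigl(\varepsilon-\sum_{i\in I_p}x_i\Bigr)^2+\sum_{\{i,j\}\text{ opposite}}x_i\cdot x_j .$$

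All the squares and products are non-negative on this box.

- *If $F$ is satisfiable, then $\min g=0$.* Fix a satisfying assignment and choose one true occurrence in each clause. Put $x_i=\varepsilon$ for the chosen occurrences and $x_i=0$ for the rest. Every square vanishes. So does every product, since opposite literals cannot both be true.

- *If $F$ is not satisfiable, then $\min g\ge(\varepsilon/4)^2$.* For any $x$ in the box, the set $S=\{i: x_i\ge\varepsilon/4\}$ either is disjoint from some $I_p$ or contains an opposite pair. Otherwise, we could make all the literals in $S$ true and thereby satisfy $F$. In the first case, the $p$-th square is at least $(\varepsilon-3\varepsilon/4)^2=(\varepsilon/4)^2$. In the second case, the product for that pair is at least $(\varepsilon/4)^2$.

The sets $I_p$ are disjoint, so each second-order coefficient of $g$ receives at most 2 from the first sum and at most 1 from the second, and no contribution is negative. Hence $f=(D/3)\cdot g$ on $[0,\varepsilon]^n$ is a case in $\mathcal{K}(2,D)$ of width $\varepsilon_0(n)$, and it can be written down in polynomial time.

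The minimum $\underline{y}$ of $f$ is 0 if $F$ is satisfiable, and at least $D\varepsilon^2/48$ otherwise. The algorithm estimates $\underline{y}$ with error at most $c\varepsilon^2<D\varepsilon^2/96$. So $F$ is satisfiable exactly when the estimate is below $D\varepsilon^2/96$. ∎

**Proof of the Corollary.** Fix an integer $m\ge 100c/D$. In the preceding proof, take $\varepsilon=\varepsilon_0(mn)$, and apply the algorithm on $[0,\varepsilon]^{mn}$ to the sum of $m$ copies of $f$ in disjoint sets of variables. The non-linearity degree is unchanged, and the minimum is multiplied by $m$. Since $c\varepsilon^2<mD\varepsilon^2/96$, the formula is satisfiable exactly when the estimate is below $mD\varepsilon^2/96$. ∎

**Proof of Theorem 2.** We use the algorithm from Proposition 1, which is exact when $\varepsilon=0$. Fix positive integers $K\ge d^2D/c$ and $s\ge1/\delta$, and put

$$N=K\cdot(n+1)^d,\qquad \varepsilon_0(n)=N^{-s}.$$

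This threshold is rational and computable in time polynomial in $n$. If $0<\varepsilon\le\varepsilon_0(n)$, then $\varepsilon^\delta\le N^{-s\delta}\le 1/N$. The error is therefore at most

$$(n+1)^d\cdot d^2\cdot D\cdot\varepsilon^2\le c\cdot N\cdot\varepsilon^{\delta}\cdot\varepsilon^{2-\delta}\le c\cdot\varepsilon^{2-\delta}.$$

∎
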